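# Adversarial Combinatorial Bandits with Switching Costs: The Minimax Regret under Bandit Feedback up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player selects $I$ of $K$ base arms in each of $T$ rounds, observes only their total loss, and pays $\lambda$ for every base arm it replaces. For $K\ge 2I$, $\lambda\ge1$ and $T\ge\lambda KI$, we show that the minimax regret against an oblivious adversary is

$$\Theta\left(\frac{(\lambda K)^{1/3}I^{4/3}T^{2/3}}{\big(1+\ln\frac{T}{\lambda KI}+\min\{\ln\lambda,\,I\}\big)^{2/3}}\right),$$

with universal constants. This raises the lower bound of Dong and Tan (2024) by a factor of order at least $I^{2/3}\ln^{1/3}T$, and it also lowers their upper bound. Our results extend to all $I<K$, $\lambda>0$ and $T$, and they match up to constants outside a logarithmic window of horizons in which the regret is nearly linear. The lower bound uses two new loss sequences, one for each branch of the minimum. The upper bound is attained by an algorithm that compares many disjoint pairs of base arms simultaneously through the single observed sum.

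**Index Terms:** adversarial bandits, combinatorial bandits, switching costs, bandit feedback, minimax regret

## I. Introduction

In a combinatorial bandit problem, a player repeatedly selects several base arms and suffers the sum of their losses. Changing the selection is often expensive. For instance, a server that stores a few prediction models must download each new model before using it [1]. We study this problem under *bandit feedback*, where only the sum is observed.

The case of a single played arm is now well understood. With unit switching cost, Arora et al. [2] obtained regret $\tilde O(K^{1/3}T^{2/3})$ by running Exp3 [3] in batches. Dekel et al. [4] proved the lower bound $\Omega(K^{1/3}T^{2/3}/\log T)$ using a multi-scale random walk. Recently, Gan [5] showed that the exact order is $\min\{T,\,K^{1/3}(T/\log(2+T/K))^{2/3}\}$, which is smaller than the batching bound.

When $I\le K/2$ arms are played and switching is free, Bubeck et al. [6] gave the upper bound $O(\sqrt{KI^3T\ln(K/I)})$. Cohen et al. [7] discovered that noise shared by all base arms produces hard instances, and Ito et al. [8] proved the lower bound $\Omega(\sqrt{KI^3T})$. High-probability regret against adaptive adversaries is treated in [9].

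Dong and Tan [10] introduced the model studied here. Under bandit feedback they proved the lower bound $\Omega((\lambda K)^{1/3}(TI)^{2/3}/\log T)$ and the upper bound $O((\lambda K)^{1/3}T^{2/3}I^{4/3}\sqrt{\ln(eK/I)})$, and they left the gap open. They also considered semi-bandit feedback, which we do not address.

We close the gap, including its logarithmic part. The logarithm in the answer counts the time scales at which a switch is informative. When $T/\lambda$ is held fixed, it grows with $\lambda$ until $\ln\lambda$ is of order $I$, and then it saturates. This effect cannot be seen at $I=1$.

For the lower bound we retain the tree of [4] and the shared noise of [7], [10], with three changes.

1. We compare instances that differ by the exchange of two base arms. This gives the correct power of $I$.
2. We run the random walk on a circle, which permits larger steps while keeping the losses bounded.
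3. For very large $\lambda$, we add noise that is private to each base arm and is refreshed too often to be worth chasing.

For the upper bound we take from Gan [5] the dyadic comparison of two arms around a random switching time. We also take the principle that the variance caused by differences between arms can be repaid by exploiting those differences. To use them with an aggregate observation, we construct a random family of disjoint pairs with prescribed marginals and prescribed pair probabilities. Each pair is compared at its own random time and treats all other pairs as background noise.

Section II states the problem and the results. Section III proves the lower bound, and Section IV presents and analyzes the algorithm. The Appendix contains the proofs of four auxiliary lemmas.

## II. Problem Formulation and Main Results

Fix integers $1\le I<K$ and $T\ge1$ and a switching cost $\lambda>0$, all known to the player. We identify subsets of $[K]=\{1,\dots,K\}$ with their indicator vectors, and let $\mathcal A$ be the family of subsets of size $I$. An oblivious adversary fixes $l_1,\dots,l_T\in[0,1]^K$. In round $t$ the player chooses $A_t\in\mathcal A$ and observes $X_t=\langle A_t,l_t\rangle$. The number of switches is $M=\sum_{t=2}^T|A_t\setminus A_{t-1}|$. For a randomized policy $\pi$, define

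$$R_\lambda(\pi,l_{1:T})=\mathbb E\Big[\sum_{t=1}^T\langle A_t,l_t\rangle+\lambda M\Big]-\min_{A\in\mathcal A}\sum_{t=1}^T\langle A,l_t\rangle,\qquad R^*_\lambda=\inf_\pi\sup_{l_{1:T}}R_\lambda(\pi,l_{1:T}).$$

In [10] the first action is also charged, which adds the same amount $\lambda I$ to the regret of every policy. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

Set

$$J=\min\{I,K-I\},\qquad H=\frac{JT}{KI^2}.$$

Thus $H=T/(KI)$ when $I\le K/2$. Define

$$L_1=\ln(e+\lambda^2H),\qquad L_2=I+\ln(1+H/\lambda),\qquad L=\min\{L_1,L_2\},$$

and

$$\Phi=JT\min\Big\{1,\ \frac1{\sqrt H}+\Big(\frac{\lambda}{HL^2}\Big)^{1/3}\Big\}=\min\Big\{JT,\ I\sqrt{KJT}+(\lambda K)^{1/3}\Big(\frac{IJT}{L}\Big)^{2/3}\Big\}.$$

**Theorem 1.** *We have $R^*_\lambda\ge c\,\Phi$, except possibly when*

$$2\sqrt L<\lambda/H<L^3.\tag{1}$$

*In the window (1) we have $R^*_\lambda\ge c\,\Phi/L^{1/3}$.*

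In the range $K\ge3I$, $T\ge\max\{\lambda K/I,8\}$ of [10, Theorem 1], we have $L=O(\ln T)$. Theorem 1 therefore implies that result up to a constant. Once $T\ge\lambda KI$, it is stronger by a factor $\Omega(I^{2/3}\ln^{1/3}T)$.

**Theorem 2.** *For all $K,I,\lambda,T$ there is a policy $\pi$ with $R_\lambda(\pi,l_{1:T})\le C\,\Phi$ for every loss sequence. It is either a constant action or Algorithm 3 with suitable parameters.*

**Corollary 3.** *If $T\ge\lambda KI^2/J$, then $R^*_\lambda=\Theta(\Phi)$. For $\lambda=1$ and all $K,I,T$,*

$$R_1^*=\Theta\Big(\min\Big\{JT,\ K^{1/3}\Big(\frac{IJT}{\ln(e+H)}\Big)^{2/3}\Big\}\Big).$$

*Proof.* The first condition says $\lambda/H\le1$, which excludes (1). For $\lambda=1$ we have $L=\ln(e+H)$. If $H\ge1$, then $H^{-1/2}\le C(HL^2)^{-1/3}$. If $H<1$, then $L$ is bounded and the regret is $\Theta(JT)$. ∎

For $H\ge\lambda\ge1$, the term $H^{-1/2}$ can be dropped, and $L=\Theta(1+\ln(H/\lambda)+\min\{\ln\lambda,I\})$. This gives the formula in the abstract. The case $I=\lambda=1$ is the theorem of [5].

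**Table I.** Bounds under bandit feedback for $K\ge3I$, $\lambda\ge1$ and $T\ge\max\{\lambda KI,8\}$, up to universal constants.

| | lower bound | upper bound |
|---|---|---|
| Dong and Tan [10] | $(\lambda K)^{1/3}I^{2/3}T^{2/3}/\ln T$ | $(\lambda K)^{1/3}I^{4/3}T^{2/3}\sqrt{\ln(eK/I)}$ |
| This paper | $(\lambda K)^{1/3}I^{4/3}(T/L)^{2/3}$ | $(\lambda K)^{1/3}I^{4/3}(T/L)^{2/3}$ |

To treat all values of $I$ together, we describe an action $A$ by its *small set* $S(A)$. This is $A$ if $I\le K/2$ and $[K]\setminus A$ otherwise. It has $J$ elements, and the number of switches is the same in either description.

## III. Lower Bound Analysis

By Yao's principle [11], it suffices to find a random loss sequence on which every deterministic policy has large expected regret. Our two sequences share the following ingredients.

**Hidden set.** Let $\chi$ be a uniformly random subset of $[K]$ of size $J$, and let $A^\chi$ be the action whose small set is $\chi$. Put

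$$u_k=\begin{cases}\mathbf 1\{k\in\chi\},&I\le K/2,\\ J/I-\mathbf 1\{k\in\chi\},&I>K/2.\end{cases}$$

Then $|u_k|\le1$. The vector $u$ takes two values that differ by $1$, and it takes the larger one exactly on $A^\chi$. Moreover, $\langle A,u\rangle=|\chi\cap S(A)|$ for every $A\in\mathcal A$.

**Cells.** For an integer $w\le T$, split the first $nw$ rounds into $n=\lfloor T/w\rfloor$ cells of length $w$, indexed by $s=0,\dots,n-1$. Note that $T/2\le nw\le T$. Losses are constant within a cell and are zero after the last cell. Let $A^s$ be the first action in cell $s$, and put $S_s=S(A^s)$ and $m_s=|\chi\cap S_s|$.

**Multi-scale walks.** We use the tree of [4], restarted at regular intervals as in [5]. Fix an integer $h\ge1$, and call $s$ a *root* if $2^{h-1}$ divides $s$. Any other $s$ has the parent $\rho(s)=s-2^\nu$, where $2^\nu$ is the largest power of two dividing $s$. For a root $s$, every quantity indexed by $\rho(s)$ is taken to be zero or empty.

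Let $\xi_s,\xi'_s$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and set

$$W_s=W_{\rho(s)}+\frac{\xi_s}{4\sqrt h},\qquad V_s=V_{\rho(s)}+\frac{\xi'_s}{20h}.\tag{2}$$

Each is a sum of at most $h$ increments, so $\mathbb EW_s^2\le1/16$ and $|V_s|\le1/20$.

Let $d_s=|S_s\triangle S_{\rho(s)}|$. For each of the $h-1$ possible values of $\nu$, the intervals $(\rho(s),s]$ are disjoint. Each root has $d_s=J$. Hence

$$\sum_sd_s\le2(h-1)M+J(2^{1-h}n+1).\tag{3}$$

**Charges.** Fix a deterministic policy, and let $P_\chi$ be the law of its action sequence given $\chi$. We call nonnegative functions $C_1,\dots,C_K$ of the action sequence *charges* if

$$d_{\rm TV}(P_\chi,P_{\chi'})^2\le\mathbb E_\chi C_j+\mathbb E_{\chi'}C_i\tag{4}$$

whenever $i\in\chi$, $j\notin\chi$ and $\chi'=(\chi\setminus\{i\})\cup\{j\}$. In (4), each arm is charged in the instance where it lies outside the hidden set.

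The next two lemmas are proved in Appendices A and B.

**Lemma 4.** *Let $\epsilon>0$ and $0<a\le1$. Suppose that every deterministic policy satisfies the following two conditions.*

*(i) Its expected regret is at least $a\epsilon w\big(\mathbb E\sum_s(J-m_s)-Jn/8\big)+\frac\lambda2\mathbb EM$.*

*(ii) If $\lambda\mathbb EM\le\epsilon JT$, then it admits charges with $\mathbb E\sum_kC_k\le K/16$.*

*Then $R^*_\lambda\ge a\epsilon JT/16$.*

The increments in (2) have compact support, so KL divergences between their translates are infinite. We use instead the triangular discrimination $\Delta(p,q)=\int(p-q)^2/(p+q)$. Part (a) below is a two-sided variant of the Hellinger chain rules in [12], [13].

**Lemma 5.** *(a) Let $P,Q$ be laws of a finite sequence $O_1,O_2,\dots$, and let $p_r,q_r$ be the conditional laws of $O_r$ given $O_{<r}$. If $\Delta(p_r,q_r)\le\alpha_r+\beta_r$ for nonnegative functions $\alpha_r,\beta_r$ of $O_{<r}$, then*

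$$d_{\rm TV}(P,Q)^2\le2\,\mathbb E_P\sum_r\alpha_r+2\,\mathbb E_Q\sum_r\beta_r.$$

*(b) The law of $(\sigma_1\xi_s,\sigma_2\xi'_s)$ and its translate by $(\delta_1,\delta_2)$ satisfy $\Delta\le5(\delta_1^2/\sigma_1^2+\delta_2^2/\sigma_2^2)$.*

### A. The Rotating-Noise Loss Sequence

A walk with steps of order $h^{-1/2}$ need not stay in a fixed interval. When $I=1$, it can simply be clipped. When $I>1$, a sum of clipped losses is no longer a function of the unclipped sum, so clipping can leak information. We avoid clipping by using $W_s$ as an angle.

> **Algorithm 1: The rotating-noise loss sequence**
>
> **Input:** $\epsilon\in(0,1]$ and an integer $h\ge1$.
>
> *Step 1:* Set $w=1$. Draw $\chi$, and independently draw $W$ and $V$ by (2).
>
> *Step 2:* In cell $s$, give arm $k$ the loss
> $$\tfrac12-\tfrac14e^{V_s}\big(\sin W_s+\epsilon u_k\cos W_s\big).$$

These losses lie in $[0,1]$ because $e^{1/20}\sqrt2/4<1/2$.

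**Lemma 6.** *There is a universal $c_0>0$ such that $R^*_\lambda\ge\epsilon JT/64$ whenever $\epsilon\in(0,1]$ and the integer $h\ge1$ satisfy*

$$(1+\epsilon^2h)\Big(\frac{\epsilon^3h(h-1)H}{\lambda}+\frac{\epsilon^2hH}{2^h}+\frac{\epsilon^2h}{I^2}\Big)\le c_0.\tag{5}$$

*Proof.* We verify the conditions of Lemma 4 for Algorithm 1 with $a=1/4$.

In cell $s$, the player's loss exceeds that of $A^\chi$ by $\frac\epsilon4(J-m_s)e^{V_s}\cos W_s$. Also,

$$\mathbb E|1-e^{V_s}\cos W_s|\le e^{1/20}-1+\tfrac12\mathbb EW_s^2\le\tfrac18.$$

Since $0\le J-m_s\le J$, condition (i) follows.

For (ii), write $\iota=\sqrt{-1}$ and define, with the principal logarithm,

$$\varphi(m)=\ln(1+\iota\epsilon m/I),\qquad Y_s=V_s+\iota W_s+\varphi(m_s).$$

The feedback in cell $s$ is exactly $\frac I2-\frac I4\operatorname{Im}e^{Y_s}$. Thus $Y_{<s}$ determines $S_0,\dots,S_s$ by a rule that does not involve $\chi$, and it is enough to compare the laws of $(Y_s)$. Given $\chi$ and $Y_{<s}$,

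$$Y_s=Y_{\rho(s)}+\varphi(m_s)-\varphi(m_{\rho(s)})+\frac{\xi'_s}{20h}+\iota\frac{\xi_s}{4\sqrt h},$$

where $\xi_s,\xi'_s$ are independent of the past.

Take $\chi,\chi',i,j$ as in (4), fix $Y_{<s}$, and put $z_s=\mathbf 1\{j\in S_s\}-\mathbf 1\{i\in S_s\}$. The two conditional laws of $Y_s$ are translates of each other by

$$\delta_s=\big[\varphi(m_s+z_s)-\varphi(m_s)\big]-\big[\varphi(m_{\rho(s)}+z_{\rho(s)})-\varphi(m_{\rho(s)})\big].$$

By Lemma 5(b), their triangular discrimination is at most $Ch(\operatorname{Im}\delta_s)^2+Ch^2(\operatorname{Re}\delta_s)^2$. On $[0,J]$ we have

$$|\operatorname{Im}\varphi'|\le\epsilon/I,\qquad|\operatorname{Re}\varphi'|\le\epsilon^2/I,\qquad|\varphi''|\le\epsilon^2/I^2.$$

There are three cases.

1. If $z_s=z_{\rho(s)}=0$, then $\delta_s=0$.
2. If $z_s\ne z_{\rho(s)}$, then $i$ or $j$ belongs to $S_s\triangle S_{\rho(s)}$. Here $|\operatorname{Im}\delta_s|\le2\epsilon/I$ and $|\operatorname{Re}\delta_s|\le2\epsilon^2/I$.
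3. If $z_s=z_{\rho(s)}\ne0$, then $i$ or $j$ belongs to $S_s$. Here $|\delta_s|\le\epsilon^2|m_s-m_{\rho(s)}|/I^2$. Since $|m_s-m_{\rho(s)}|\le\min\{d_s,J\}$ and $J\le I$, we get $|\delta_s|^2\le\epsilon^4d_s/(I^2J)$.

Lemma 5(a) now shows that

$$C_k=C\,\frac{\epsilon^2h(1+\epsilon^2h)}{I^2}\sum_s\Big(\mathbf 1\{k\in S_s\triangle S_{\rho(s)}\}+\frac{d_s}J\mathbf 1\{k\in S_s\}\Big)$$

are charges. The expression in the large parentheses sums over $k$ to $2d_s$. Apply (3), the assumption $\mathbb EM\le\epsilon JT/\lambda$, and the identity $JT=KHI^2$. They show that $K^{-1}\mathbb E\sum_kC_k$ is at most a constant times the left side of (5). This proves (ii) for small $c_0$. ∎

### B. The Private-Noise Loss Sequence

When $\lambda$ is very large, Algorithm 1 needs many scales, and each of them reveals information. The second sequence removes the scales below $\lambda$ by giving every arm its own random bit in each cell.

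> **Algorithm 2: The private-noise loss sequence** (for $\lambda\ge2$)
>
> **Input:** $\epsilon\in(0,1]$.
>
> *Step 1:* Set $w=\min\{\lfloor\lambda/2\rfloor,T\}$ and $h=\lceil\log_2(1+H/\lambda)\rceil$. Independently draw $\chi$, the walk $W$ of (2), and i.i.d. variables $\zeta_s$ with density $\frac12e^{-|x|}$.
>
> *Step 2:* Given these, draw independent bits $b_{s,k}$ with log-odds $W_s+\zeta_s-\epsilon u_k$. Give arm $k$ the loss $b_{s,k}$ throughout cell $s$.

**Lemma 7.** *If $\lambda\ge2$, then $R^*_\lambda\ge c\,JT\min\{1,(\lambda/(HL_2^2))^{1/3}\}$.*

The main difficulty is that the player can switch adaptively inside a cell and so learn individual bits. Let $D_s$ be the set of arms whose membership in the action is not constant during cell $s$. The *record* of the cell consists of its actions, its feedback, and the bits $b_{s,k}$ for $k\in D_s$. We reveal, cell by cell, first the number

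$$Y_s=W_s-\epsilon m_s/I$$

and then the record.

**Lemma 8.** *Take $\chi,\chi',i,j$ as in (4). Fix everything revealed up to and including $Y_s$. Let $p$ and $q$ be the conditional probabilities of a possible record of cell $s$ under $\chi$ and $\chi'$. Then*

$$\frac{(p-q)^2}{p+q}\le C\min\{p,q\}(\kappa_{s,i}+\kappa_{s,j}),$$

*where*

$$\kappa_{s,k}=\epsilon^2\,\mathbf 1\{k\in D_s\}+\epsilon^2\Big(\epsilon^2+\frac{|D_s|}I\Big)\mathbf 1\{k\in S_s\}.$$

*Proof.* Drop the index $s$ and write $A=A^s$. All actions in the cell agree with $A$ outside $D$. The record therefore fixes the bits $(b_k)_{k\in D}$ and the sum $\sum_{k\in A\setminus D}b_k$. Conversely, any bit vector with these values produces the same record, by induction over the rounds of the cell. So the record is exactly the event $\mathcal E$ that these bits and this sum take specified values.

Given $\zeta$, the vector of log-odds under $\chi$ is

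$$\theta=\big(Y+\zeta+\epsilon\langle A,u\rangle/I\big)\mathbf 1-\epsilon u.$$

Passing to $\chi'$ exchanges $u_i$ and $u_j$. With $e_k$ the $k$-th unit vector, the new log-odds are

$$\theta'=\theta\pm\epsilon\Big(e_i-e_j-\frac{A_i-A_j}I\mathbf 1\Big).\tag{6}$$

For independent bits with any log-odds vector $\vartheta$,

$$g_k:=\frac{\partial}{\partial\vartheta_k}\ln\Pr\nolimits_\vartheta(\mathcal E)=\mathbb E_\vartheta[b_k\mid\mathcal E]-\mathbb E_\vartheta b_k\in[-1,1].$$

The terms $e_i$ and $e_j$ in (6) thus change the log-probability by at most $\epsilon$ each. The multiple of $\mathbf 1$ is a translation of $\zeta$ by at most $\epsilon$, which changes the log-density of $\zeta$ by at most $\epsilon$. Hence, for every record,

$$|\ln(p/q)|\le3\epsilon.\tag{7}$$

It follows that $(p-q)^2/(p+q)\le C\min\{p,q\}\ln^2(p/q)$. It remains to show that $\ln^2(p/q)\le C(\kappa_i+\kappa_j)$.

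If $i\in D$ or $j\in D$, this follows from (7). If $i,j\notin D$ and $A_i=A_j$, then $\theta'$ is $\theta$ with coordinates $i$ and $j$ exchanged. The event $\mathcal E$ is invariant under that exchange, so $p=q$.

In the remaining case, $i,j\notin D$ and exactly one of them lies in $A$. Then exactly one of them lies in $S(A)$. By the symmetry of (6), we may assume $i\in A$ and $j\notin A$. We have $g_k=0$ for $k\notin A\cup D$, and in particular $g_j=0$. Along the segment from $\theta$ to $\theta'$, the derivative of $\ln\Pr_\vartheta(\mathcal E)$ is therefore

$$\pm\frac\epsilon I\Big(\sum_{k\in A}(g_i-g_k)-\sum_{k\in D\setminus A}g_k\Big).\tag{8}$$

For $k\in A\setminus D$, the event $\mathcal E$ is invariant under exchanging $b_i$ and $b_k$. This gives

$$g_i-g_k=\tanh\Big(\frac{\vartheta_i-\vartheta_k}2\Big)\Big(\Pr\nolimits_\vartheta(b_i\ne b_k\mid\mathcal E)-\Pr\nolimits_\vartheta(b_i\ne b_k)\Big).$$

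On the segment $|\vartheta_i-\vartheta_k|\le\epsilon$, so $|g_i-g_k|\le\epsilon/2$. Each $k\in D$ contributes at most $2$ in absolute value to the sums in (8). Thus (8) is at most $\epsilon^2+2\epsilon|D|/I$ in absolute value.

This bounds the log-ratio for every value of $\zeta$, and hence also after averaging over $\zeta$. Together with (7), it yields

$$\ln^2(p/q)\le\epsilon^2\min\{3,\ \epsilon+2|D|/I\}^2\le2\epsilon^4+12\epsilon^2|D|/I.\qquad∎$$

*Proof of Lemma 7.* Use Algorithm 2 with $\epsilon=c_1\min\{1,(\lambda/(HL_2^2))^{1/3}\}$, where $c_1$ is a small universal constant. We verify the conditions of Lemma 4.

A switch inside a cell lowers the loss in that cell by at most $w\le\lambda/2$. The expected regret is therefore at least

$$w\,\mathbb E\sum_s\langle A^s-A^\chi,b_s\rangle+\frac\lambda2\mathbb EM.$$

Condition on $\chi,W,\zeta$ and the bits of earlier cells. Then $\langle A^s-A^\chi,b_s\rangle$ has mean $(J-m_s)\beta_s$, where $\beta_s\ge0$ is the difference between the two values taken by the means of the bits. Let $a$ be the derivative of the logistic function at $6$. We have $\beta_s\ge a\epsilon$ when $|W_s+\zeta_s|\le5$, and by Chebyshev's inequality this fails with probability at most $3/25<1/8$. This proves (i).

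Next, the conditional laws of $Y_s$ under $\chi$ and $\chi'$ coincide unless $i$ or $j$ lies in $S_s\triangle S_{\rho(s)}$. In that case they are translates by at most $2\epsilon/I$. By Lemmas 5 and 8, we obtain the charges

$$C_k=C\sum_s\Big(\frac{\epsilon^2h}{I^2}\mathbf 1\{k\in S_s\triangle S_{\rho(s)}\}+\kappa_{s,k}\Big).$$

Here the factor $\min\{p,q\}$ in Lemma 8 lets us average $\kappa_{s,j}$ under $\chi$ and $\kappa_{s,i}$ under $\chi'$.

We have $\sum_k\kappa_{s,k}\le2\epsilon^2|D_s|+\epsilon^4J$ and $\sum_s|D_s|\le2M$. Also, $n\le4T/\lambda+1$ and $2^{-h}H/\lambda\le1$. If $\mathbb EM\le\epsilon JT/\lambda$, then (3) gives

$$\frac1K\mathbb E\sum_kC_k\le C\Big(\frac{\epsilon^3(h+I)^2H}\lambda+\epsilon^2h\Big).$$

Since $h+I\le2L_2$, the first term in parentheses is at most $4c_1^3$. The second is at most

$$c_1^2\min\{1,(\lambda/H)^{2/3}\}\lceil\log_2(1+H/\lambda)\rceil\le Cc_1^2.$$

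So (ii) holds for small $c_1$. ∎

### C. Proof of Theorem 1

Let $c_1$ be a small universal constant. Lemma 6 with $h=1$ and $\epsilon=c_1\min\{1,H^{-1/2}\}$ gives

$$R^*_\lambda\ge cJT\min\{1,H^{-1/2}\}.$$

This proves the theorem for $H\le1$. For $H>1$, it remains to account for the term $JT\min\{1,(\lambda/(HL^2))^{1/3}\}$.

Take $h=\lceil L_1\rceil$, so that $h\le2L_1$ and $2^h\ge(\lambda^2H)^{1/3}$. We apply Lemma 6 in two more ways.

First suppose $\lambda/H\le2\sqrt{L_1}$, and set $\epsilon=c_1(\lambda/(Hh^2))^{1/3}$. Then $\epsilon^2h\le2c_1^2$, $\epsilon^3h^2H/\lambda=c_1^3$ and $\epsilon^2hH\le c_1^22^h$. So (5) holds, and

$$R^*_\lambda\ge cJT\big(\lambda/(HL_1^2)\big)^{1/3}.\tag{9}$$

Next suppose $L_1\le2I$, and set $\epsilon=c_1\min\{1,(\lambda/H)^{1/3}/h\}$. Since $1+\epsilon^2h\le2h$ and $h\le2I$, the left side of (5) is at most $2c_1^3+2c_1^2+8c_1^2$. So

$$R^*_\lambda\ge cJT\min\big\{1,\big(\lambda/(HL_1^3)\big)^{1/3}\big\}.\tag{10}$$

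The following cases cover all possibilities with $H>1$.

1. If $\lambda<2$, then $\lambda/H\le2\sqrt{L_1}$ and $L_1\le\ln(8+8H/\lambda)\le3L_2$. Hence (9) suffices.
2. If $\lambda\ge2$ and $L=L_2$, use Lemma 7.
3. If $L=L_1$ and $\lambda/H\le2\sqrt L$, use (9).
4. If $L=L_1$ and $\lambda/H>2\sqrt L$, then $L_1\le L_2\le I+1\le2I$, so (10) applies. It gives $cJT$ when $\lambda/H\ge L^3$, and otherwise it loses at most a factor $L^{1/3}$. ∎

## IV. Algorithm for Bandit Feedback

Put $f_t=l_t$ if $I\le K/2$, and $f_t=\mathbf 1-l_t$ otherwise. The difference $\langle A,l_t\rangle-\langle S(A),f_t\rangle$ does not depend on $A$. We may therefore compute the regret using small sets and the vectors $f_t\in[0,1]^K$. The observations are still $X_t\in[0,I]$.

The algorithm maintains the marginals of the small set as a point of

$$\mathcal P_\gamma=\Big\{x\in[\gamma,1-\gamma]^K:\sum_kx_k=J\Big\}.$$

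For such a point, write $y_k=\min\{x_k,1-x_k\}$ and $Y=\sum_ky_k\le J$.

A *pairing* $(U,\mathcal M)$ consists of a family $\mathcal M$ of disjoint pairs of arms and a set $U$ of other arms, with $|U|+|\mathcal M|=J$. Adding one arm from each pair to $U$ always gives a valid small set. The following lemma is proved by an explicit construction in Appendix C.

**Lemma 9.** *For $\gamma>0$ and $x\in\mathcal P_\gamma$, there is a random pairing such that, for all $k$ and all $i\ne j$,*

$$\Pr(k\in U)+\tfrac12\Pr(k\text{ is paired})=x_k,\qquad\Pr(\{i,j\}\in\mathcal M)=\frac{y_iy_j}{16Y}.$$

Time is divided into batches, each consisting of $2^h$ cells of $w$ rounds. The cells of a batch are indexed modulo $2^h$. We complete the last batch with fictitious rounds of zero loss, which can only increase the regret.

The marginals are updated by mirror descent with the Bregman divergence $D_\Psi$ of

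$$\Psi(x)=-\sum_k\sqrt{x_k(1-x_k)}.$$

This is a version of the square-root regularizer associated with [14] that, like the regularizer of [15], also curves near $x_k=1$. We write $\operatorname{clip}(z,\Lambda)$ for the projection of $z$ onto $[-\Lambda,\Lambda]$.

> **Algorithm 3: Paired-OMD**
>
> **Input:** positive integers $h,w,r$ with $r$ dividing $w$, and $q\in[0,1/(2J)]$.
>
> Set $B=2^hw$, $N=\lceil T/B\rceil$, $v=4I/h$, $\gamma=1/(v^2N)$, $\eta=\sqrt\gamma/2000$ and $x=(J/K)\mathbf 1$.
>
> **For** each of the $N$ batches:
>
> **(a)** Draw $(U,\mathcal M)$ by Lemma 9. Throughout the batch, the small set consists of $U$ and one arm *held* by each pair.
>
> **(b)** Choose one of the following modes.
>
> - *Compare* (probability $1/2$). Each pair $\{i,j\}$ with $i<j$ draws its own independent uniform cell $\tau$. It holds $i$ in cells $\tau,\dots,\tau+2^{h-1}-1$ and $j$ in the other cells. With $\bar X_s$ the average feedback in cell $s$, set
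> $$Z_{ij}=-Z_{ji}=\frac1h\sum_{\nu=0}^{h-1}2^{-\nu}\sum_{s=0}^{2^\nu-1}\big(\bar X_{\tau+s}-\bar X_{\tau-1-s}\big).$$
> - *Duel* (probability $q$ for each pair of $\mathcal M$). Every other pair holds one of its arms, chosen by a fair coin, for the whole batch. Each cell is split into $r$ equal parts. In each cell, a fresh copy of two-armed Exp3 decides which arm the dueling pair holds in each part. Its loss is the average feedback in that part divided by $I$.
> - *Rest* (remaining probability). Every pair holds one of its arms, chosen by a fair coin, for the whole batch.
>
> **(c)** Let $\Lambda_i=2\sqrt{y_i/\gamma}$. Let $\sigma_i=1$ if $x_i\le1/2$, and $\sigma_i=-1$ otherwise. Set
> $$\hat f_i=\frac{32}{y_i}\sum_{j\ne i}\mathbf 1\{\{i,j\}\text{ was compared}\}\operatorname{clip}(Z_{ij},\Lambda_i)-\frac{\sigma_iv^2}{\Lambda_i}.$$
>
> **(d)** Replace $x$ by $\arg\min_{x'\in\mathcal P_\gamma}\{\eta\langle x',\hat f\rangle+D_\Psi(x',x)\}$.

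The statistic $Z_{ij}$ is Gan's dyadic comparison [5], applied here to the aggregate feedback. The duels serve the purpose of the detours in [5], and are implemented by mini-batching [2]. The last term of $\hat f_i$ is an optimistic bias, in the spirit of Exp3.P [3], that offsets the clipping error.

**Theorem 10.** *Let $\epsilon_B=\frac4h\sqrt{B/H}$ and $\delta=2I/\sqrt r+\lambda r/w$. If $B\le T$ and $\epsilon_B\le v^2$, then the policy $\pi$ of Algorithm 3 satisfies, for every loss sequence,*

$$R_\lambda(\pi,l_{1:T})\le CJT\Big(\epsilon_B+\frac\lambda B+\Xi\Big),\qquad\Xi=\begin{cases}\epsilon_B/v^2,&q=0,\\ q\delta+\epsilon_B^2/(qv^4),&q>0.\end{cases}$$

We need two lemmas. Within a batch, let $\bar f_{s,k}$ be the average of $f_{t,k}$ over cell $s$, and let $\bar f_k$ be its average over the batch. Define

$$\Gamma_{ij}=2^{-h}\sum_s|\bar f_{s,i}-\bar f_{s,j}|,\qquad\Gamma_i=\sum_j\frac{y_j}Y\Gamma_{ij}.$$

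Both lie in $[0,1]$.

**Lemma 11.** *Condition on the past, the pairing and the compare mode, and let $\{i,j\}\in\mathcal M$. Then*

$$\mathbb EZ_{ij}=\bar f_i-\bar f_j,\qquad\mathbb EZ_{ij}^2\le2(v^2+\Gamma_{ij}),$$

*and $\mathbb E|Z_{ij}-\operatorname{clip}(Z_{ij},\Lambda)|\le v^2/\Lambda$ for every $\Lambda\ge2$.*

*Proof.* By antisymmetry we may assume $i<j$. Condition further on the cells drawn by all other pairs. Let $G_s\in[0,I]$ be the average feedback that cell $s$ would give if this pair held $j$. It does not depend on $\tau$, and

$$\bar X_s=G_s+\mathbf 1\{i\text{ is held in cell }s\}(\bar f_{s,i}-\bar f_{s,j}).$$

Split $Z_{ij}=Z'+Z''$ accordingly.

The term $Z''$ is a convex combination, with fixed weights, of the numbers $\bar f_{\tau+s,i}-\bar f_{\tau+s,j}$. Since $\tau$ is uniform, we get $|Z''|\le1$, $\mathbb EZ''=\bar f_i-\bar f_j$ and $\mathbb E(Z'')^2\le\mathbb E|Z''|\le\Gamma_{ij}$.

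The term $Z'$ is a cyclic convolution of $G$, evaluated at $\tau$, with a kernel of total sum zero. Hence $\mathbb EZ'=0$, and we may replace $G$ by $G-I/2$. We bound the convolution as in [5]. At a nonzero frequency $\omega$, put $z=|\sin(\omega/2)|$. The multiplier of the scale $m=2^\nu$ has modulus

$$\frac{2\sin^2(m\omega/2)}{mz}\le2\min\Big\{mz,\frac1{mz}\Big\}.$$

The sum over dyadic $m$ is at most $8$. By Parseval's identity, $\mathbb E(Z')^2\le(8/h)^2(I/2)^2=v^2$.

The first two claims follow. For the third, $\Lambda\ge2$ and $|Z''|\le1$ imply

$$(|Z_{ij}|-\Lambda)_+\le(|Z'|-\Lambda/2)_+\le\frac{(Z')^2}{2\Lambda}.\qquad∎$$

We now write $x(n)$, $y(n)$, $\hat f(n)$ and so on for the quantities in batch $n$. The next lemma is proved in Appendix D.

**Lemma 12.** *Suppose $\gamma\le J/K$ and $\eta\sqrt{y_i(n)}\,|\hat f_i(n)|\le1/24$ for all $i$ and $n$. Then, for every $x^\circ\in\mathcal P_\gamma$,*

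$$\sum_n\langle x(n)-x^\circ,\hat f(n)\rangle\le\frac{\sqrt{KJ}}\eta+6\eta\sum_n\sum_iy_i(n)^{3/2}\hat f_i(n)^2.$$

*Proof of Theorem 10.* Since $N\ge T/B$,

$$v\sqrt{\frac K{JN}}\le\epsilon_B,\qquad\frac{\gamma K}J\le\frac{\epsilon_B^2}{v^4}\le1.\tag{11}$$

In particular, the initial point lies in $\mathcal P_\gamma$. We have $\Lambda_i\ge2$ and $\gamma v^2\le1$. Each arm belongs to at most one pair, so

$$\eta\sqrt{y_i}\,|\hat f_i|\le\frac{64+\gamma v^2/2}{2000}\le\frac1{24}.$$

Thus Lemma 12 applies.

*Moments of the estimates.* Condition on the history before a batch. The pair $\{i,j\}$ is compared with probability $y_iy_j/(32Y)$. Without clipping and without its last term, $\hat f_i$ would have mean $\bar f_i-\mu$, where $\mu=\sum_jy_j\bar f_j/Y$. Lemma 11 therefore gives

$$\mathbb E\hat f_i=\bar f_i-\mu-\sigma_i\beta_i,\qquad0\le\beta_i\le\frac{2v^2}{\Lambda_i}=v^2\sqrt{\gamma/y_i},$$

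and

$$\mathbb E\hat f_i^2\le\frac{128(v^2+\Gamma_i)}{y_i}+\frac{2v^4}{\Lambda_i^2}\le\frac{129(v^2+\Gamma_i)}{y_i}.$$

For $x^\circ\in\mathcal P_\gamma$ we have $\langle x-x^\circ,\mathbf 1\rangle=0$ and $\sigma_i(x_i-x^\circ_i)\le y_i$. Hence

$$\langle x-x^\circ,\bar f\rangle\le\langle x-x^\circ,\mathbb E\hat f\rangle+\sqrt\gamma\,v^2\sum_i\sqrt{y_i}.$$

Let $S^*$ be the small set of a best fixed action. Put $\alpha=\gamma K/J$ and $x^\circ=(1-\alpha)S^*+\alpha(J/K)\mathbf 1$. This point lies in $\mathcal P_\gamma$ because $J\le K/2$, and $\langle x^\circ-S^*,\bar f\rangle\le\gamma K$. Using Lemma 12 and $\sum_i\sqrt{y_i}\le\sqrt{KJ}$, we obtain

$$\mathbb E\sum_n\langle x(n)-S^*,\bar f(n)\rangle\le2002\,v\sqrt{KJN}+\gamma KN+\mathbb E\sum_{n,i}\Gamma_i(n)\sqrt{\gamma y_i(n)}.\tag{12}$$

*Cost of a batch.* Given the pairing, the expected $f$-loss in the compare mode and in the rest mode equals

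$$B\Big(\sum_{k\in U}\bar f_k+\frac12\sum_{\{i,j\}\in\mathcal M}(\bar f_i+\bar f_j)\Big).\tag{13}$$

By Lemma 9, the mean of (13) is $B\langle x,\bar f\rangle$. There are at most $J$ switches at the start of a batch, and at most $2J$ more in the compare mode.

For a duel, we use the fact that two-armed Exp3 has expected regret at most $\sqrt{4r\ln2}\le2\sqrt r$ on $r$ fixed loss vectors in $[0,1]^2$ [16, Theorem 3.1]. In cell $s$, the expected loss of the dueling pair $\{i,j\}$ plus its switching cost is therefore at most

$$w\min\{\bar f_{s,i},\bar f_{s,j}\}+\frac{2Iw}{\sqrt r}+\lambda r=w\Big(\frac{\bar f_{s,i}+\bar f_{s,j}}2-\frac{|\bar f_{s,i}-\bar f_{s,j}|}2+\delta\Big).$$

So the duel adds at most $B(\delta-\Gamma_{ij}/2)$ to (13). It occurs with probability $qy_iy_j/(16Y)$. The conditional expected cost of the batch, including all switches, is thus at most

$$B\langle x,\bar f\rangle+3\lambda J+BJq\delta-\frac{Bq}{64}\sum_iy_i\Gamma_i.\tag{14}$$

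*Combining the bounds.* From (11), (12) and (14),

$$\frac{R_\lambda(\pi,l_{1:T})}{JBN}\le2002\epsilon_B+\frac{\epsilon_B^2}{v^4}+\frac{3\lambda}B+q\delta+\frac1{JN}\mathbb E\sum_{n,i}\Gamma_i(n)\Big(\sqrt{\gamma y_i(n)}-\frac{qy_i(n)}{64}\Big).$$

If $q=0$, the last term is at most $\sqrt{\gamma K/J}\le\epsilon_B/v^2$. If $q>0$, the inequality $\sqrt{\gamma y}-qy/64\le16\gamma/q$ bounds it by $16\epsilon_B^2/(qv^4)$. In both cases $\epsilon_B^2/v^4\le\Xi$. Since $BN\le2T$, the theorem follows. ∎

*Proof of Theorem 2.* A constant action has regret at most $JT$, so we may assume $H\ge1$. Note that $T\ge2HI^2$. Put $B_0=(\lambda^2H)^{1/3}$ and, once $h$ is chosen,

$$\epsilon=\Big(\frac\lambda{Hh^2}\Big)^{1/3},\qquad B^*=\frac\lambda\epsilon=B_0h^{2/3}=Hh^2\epsilon^2.$$

If $B^*/2\le B\le B^*$, then $\epsilon_B\le4\epsilon$ and $\lambda/B\le2\epsilon$. Let $C_*$ be a large universal constant, fixed in Case 3.

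*Case 1: $B_0<2$.* Take $h=w=r=1$ and $q=0$. Then $B=2\le T$, $v\ge4$ and $\epsilon_B=4\sqrt{2/H}\le v^2$. Since $\lambda\le\sqrt{8/H}$, Theorem 10 gives regret at most $CJT/\sqrt H\le C\Phi$.

*Case 2: $B_0\ge2$ and $L\le C_*I$.* Take $h=\min\{I,\lfloor\log_2B_0\rfloor\}$. As $L_1=\ln(e+B_0^3)$, we have $h\ge cL/C_*$.

If $\epsilon>1$, play a constant action. Otherwise take $w=\lfloor B^*/2^h\rfloor\ge1$, $r=1$ and $q=0$. Then $B^*/2\le B\le B^*\le HI^2\le T$. Also $v\ge4$ and $\epsilon_B\le4\le v^2$, so Theorem 10 applies. In either situation the regret is at most $CJT\min\{1,\epsilon\}\le C\Phi$.

*Case 3: $L>C_*I$.* We have $e+\lambda^2H\ge e^L$ and $1+H/\lambda\ge e^{L-I}$. For large $C_*$, both $\lambda^2H$ and $H/\lambda$ are therefore at least $e^{L/2}$. With $h=\lfloor L/12\rfloor$, this gives

$$\epsilon\le e^{-2h},\qquad B^*\ge B_0\ge e^{2h}\max\{1,\lambda\}.$$

Take

$$r=h^{10},\qquad w=r\Big\lfloor\frac{B^*}{2^hr}\Big\rfloor,\qquad q=\epsilon h^4.$$

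Choose $C_*$ so large that $h\ge2I$ and $h$ exceeds a sufficiently large universal constant. Then

$$\frac wr\ge h^4\max\{1,\lambda\},\qquad\frac{B^*}2\le B\le B^*\le Hh^2e^{-4h}\le T,$$

$$qJ\le h^5e^{-2h}\le\frac12,\qquad\epsilon_B\le4e^{-2h}\le h^{-2}\le v^2.$$

Theorem 10 applies, with $\delta\le2h^{-4}$ and $\Xi\le2\epsilon+16\epsilon$. The regret is at most $CJT\epsilon\le C\Phi$. ∎

## V. Conclusion

We determined, up to universal constants, the minimax regret of adversarial combinatorial bandits with switching costs under bandit feedback, for all parameters outside the window (1). This includes every horizon $T\ge\lambda KI^2/J$, and for unit switching cost the bounds match at every horizon.

Inside the window, the regret is within a factor $O(L^{5/6})$ of the trivial bound $JT$, and our two bounds differ by at most $O(L^{1/3})$. We have not closed this gap. In our analysis it comes from the factor $1+\epsilon^2h$ in (5), which accounts for the information carried by the amplitude of the rotating noise. It also remains open to obtain equally sharp rates for constrained action sets, such as paths or matchings, to which Lemma 9 does not apply.

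## Appendix

### A. Proof of Lemma 4

Fix a deterministic policy. If $\lambda\mathbb EM>\epsilon JT$, then (i) bounds its expected regret below by $\epsilon JT(1/2-1/8)$, which suffices.

Otherwise take the charges from (ii). Draw $\chi$ uniformly, and then draw $i\in\chi$ and $j\notin\chi$ uniformly. The triples $(\chi,i,j)$ and $(\chi',j,i)$ have the same law. Averaging (4) gives

$$\mathbb E\,d_{\rm TV}(P_\chi,P_{\chi'})^2\le\frac2{K-J}\mathbb E\sum_kC_k\le\frac14.$$

So the average total variation distance is at most $1/2$.

Let $N_k=|\{s:k\in S_s\}|\le n$. Let $N_{\rm in}$ and $N_{\rm out}$ be the averages of $\mathbb E_\chi N_i$ and $\mathbb E_\chi N_j$. By the same symmetry, $N_{\rm out}$ is also the average of $\mathbb E_{\chi'}N_i$. Hence $N_{\rm in}-N_{\rm out}\le n/2$.

Moreover, $JN_{\rm in}+(K-J)N_{\rm out}=Jn$ and $K-J\ge J$, so $N_{\rm in}+N_{\rm out}\le n$. It follows that $N_{\rm in}\le3n/4$, and

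$$\mathbb E\sum_s(J-m_s)=J(n-N_{\rm in})\ge Jn/4.$$

By (i), the expected regret is at least $a\epsilon wJn/8\ge a\epsilon JT/16$. Yao's principle completes the proof. ∎

### B. Proof of Lemma 5

(a) Select $P$ or $Q$ with a fair coin, and let $\pi_r$ be the posterior probability of $P$ after observing $O_1,\dots,O_r$. This is a martingale that starts at $1/2$, and its final value has variance $\Delta(P,Q)/8$. Writing $\pi=\pi_{r-1}$,

$$\mathbb E\big[(\pi_r-\pi)^2\mid O_{<r}\big]=\int\frac{\pi^2(1-\pi)^2(p_r-q_r)^2}{\pi p_r+(1-\pi)q_r}\le\pi(1-\pi)\Delta(p_r,q_r).$$

The right side is at most $\pi\alpha_r+(1-\pi)\beta_r$, whose expectation is $\frac12\mathbb E_P\alpha_r+\frac12\mathbb E_Q\beta_r$. Summing over $r$ yields

$$\Delta(P,Q)\le4\,\mathbb E_P\sum_r\alpha_r+4\,\mathbb E_Q\sum_r\beta_r.$$

Finally, $d_{\rm TV}^2\le\Delta/2$ by the Cauchy–Schwarz inequality.

(b) We have $\Delta(p,q)\le2\int(\sqrt p-\sqrt q)^2$, and this integral is subadditive over independent coordinates. The square root of the density of $\xi_s$ is $F(x)=\cos(\pi x/2)\mathbf 1\{|x|\le1\}$, which is absolutely continuous. Therefore

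$$\|F(\cdot-\delta)-F\|_2^2\le\delta^2\|F'\|_2^2=\pi^2\delta^2/4.$$

Rescale each coordinate and use $\pi^2/2\le5$. ∎

### C. Proof of Lemma 9

Call arm $k$ *light* if $x_k\le1/2$, and *heavy* otherwise.

*Step 1: half-integral rounding.* We use systematic sampling [17]. Place half-open intervals of lengths $2x_k$ end to end in $[0,2J)$, with the light arms first. Shift the integer lattice by a uniform random amount, and let $2z_k$ be the number of its points in interval $k$.

Then $\mathbb Ez=x$ and $\sum_kz_k=J$. Light arms have $z_k\in\{0,\frac12\}$, and heavy arms have $z_k\in\{\frac12,1\}$. The set $G=\{k:z_k=\frac12\}$ has even size, and $\Pr(k\in G)=2y_k$. Counting lattice points in the light part and in the heavy part separately gives $|G|\le2Y+2$.

Let $\theta=\Pr(G\ne\emptyset)$. Since $\mathbb E|G|=2Y$, we have $0<\theta\le\min\{1,Y\}$, and so $\theta(Y+1)\le2Y$.

*Step 2: a first pairing.* If $G=\emptyset$, set $z'=z$. Otherwise draw $z'$ afresh from the law of $z$ conditioned on $G\ne\emptyset$. Then $z'$ has the same law as $z$. Define $G'$ from $z'$ as above, and put $F=G\cup G'$ and $\bar z=(z+z')/2$. We have $|F|\le4(Y+1)$ and

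$$\Pr(i,j\in F)\ge\Pr(i\in G,\ j\in G')=4y_iy_j/\theta.$$

Outside $F$ we have $\bar z_k\in\{0,1\}$, and on $F$ we have $\bar z_k\in[\frac14,\frac34]$. So $b=\sum_{k\in F}\bar z_k$ is an integer, and $m=\min\{b,|F|-b\}$ satisfies $|F|/4\le m\le|F|/2$.

Let $\mathcal M$ consist of $m$ uniformly random disjoint pairs in $F$. Let $U$ consist of the arms with $\bar z_k=1$, together with the unpaired arms of $F$ if $b>|F|/2$. In both cases $|U|+|\mathcal M|=J$.

Given $\bar z$ with $i,j\in F$, the pair $\{i,j\}$ is chosen with probability $m/\binom{|F|}2\ge1/(8(Y+1))$. Hence

$$\Pr(\{i,j\}\in\mathcal M)\ge\frac{y_iy_j}{2\theta(Y+1)}\ge\frac{y_iy_j}{4Y}.$$

*Step 3: correcting the marginals.* Let $x'_k=\Pr(k\in U)+\frac12\Pr(k\text{ is paired})$ for this pairing. Then $\sum_kx'_k=J$, and

$$x'_k\le\Pr(\bar z_k>0)\le4x_k,\qquad1-x'_k\le\Pr(\bar z_k<1)\le4(1-x_k).$$

Thus $x''=(4x-x')/3$ lies in $[0,1]^K$ and has coordinate sum $J$. It is therefore the mean of a random set of size $J$.

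With probability $1/4$, use the pairing of Step 2. With probability $3/4$, let $U$ be this random set and $\mathcal M=\emptyset$. The marginals are now exactly $x$, and the pair $\{i,j\}$ appears with some probability $p_{ij}\ge y_iy_j/(16Y)$.

*Step 4: thinning.* Keep each pair $\{i,j\}\in\mathcal M$ with probability $y_iy_j/(16Yp_{ij})$. If a pair is dropped, add one of its arms, chosen by a fair coin, to $U$. This preserves the marginals and gives the stated pair probabilities. ∎

### D. Proof of Lemma 12

Let $x^+$ be the point obtained from $x$ in step (d). The first-order optimality condition and the three-point identity for Bregman divergences give

$$\eta\langle x-x^\circ,\hat f\rangle\le D_\Psi(x^\circ,x)-D_\Psi(x^\circ,x^+)+\big[\eta\langle x-x^+,\hat f\rangle-D_\Psi(x^+,x)\big].$$

We bound the bracket one coordinate at a time. The function $\psi(z)=-\sqrt{z(1-z)}$ has $\psi''(z)=\frac14(z(1-z))^{-3/2}$. For $|z-x_i|<y_i$ we have $z(1-z)\le2y_i$, so $\psi''(z)\ge y_i^{-3/2}/12$. With $a=\eta\hat f_i$, it follows that for $|z-x_i|\le y_i$,

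$$a(x_i-z)-D_\psi(z,x_i)\le|a|\,|z-x_i|-\frac{(z-x_i)^2}{24y_i^{3/2}}\le6a^2y_i^{3/2}.$$

At $|z-x_i|=y_i$ the middle expression is nonpositive, because $|a|\sqrt{y_i}\le1/24$. The left side is concave in $z$ and vanishes at $x_i$, so it is also nonpositive for $|z-x_i|>y_i$. The bracket is therefore at most $6\eta^2\sum_iy_i^{3/2}\hat f_i^2$.

Now sum over the batches. The gradient of $\Psi$ at $x(1)=(J/K)\mathbf 1$ is a multiple of $\mathbf 1$, so

$$D_\Psi(x^\circ,x(1))=\Psi(x^\circ)-\Psi(x(1))\le\sqrt{KJ}.$$

Dividing by $\eta$ proves the lemma. ∎
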